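# ORACLE POWER OF MUTUAL INFORMATION IN SELECTING RANDOMLY LOCATED FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-valued response depends, through a Lipschitz link, on a uniformly random set of $m$ among $d$ features, where $m$ is fixed and $d$ is arbitrary. The features have bounded first moments and any joint law. We construct a rule from nearest neighbor estimates of mutual information that uses neither this law, nor the link, nor $m$. With probability tending to one it selects no irrelevant feature. It also selects everything found, from a slightly smaller sample, by any given procedure whose probability of a false selection is exponentially small under every link. If the relevant features have conditional main effects bounded away from zero, it makes no more mistakes than an oracle that knows the model and uses any fixed fraction $\theta<1$ of the sample, even when exact recovery is impossible.

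**Keywords:** feature selection, mutual information, dependent features, partial recovery, false selections, logistic regression.

## 1. Introduction

When a response is explained by a few of very many dependent features, the sample is often too small to identify all of them. One then wants to report as many relevant features as the data allow, and none of their correlated substitutes. We study this problem by means of the mutual information estimate of Bulinski and Kozhevin [4], [5].

Let $X=(X_1,\dots,X_d)$ have an arbitrary law $\mathsf P_X$, and let $Y$ take values in a finite set $M$ with $|M|=r\ge2$. This includes the mixed model of [5], where $X$ has a density. For $L\subset\{1,\dots,d\}$ write $X_L=(X_j)_{j\in L}$ and denote the complement by $\overline L$. Let $Q_m$ be the family of $m$-element sets.

A *link on $L$* is a conditional probability $q(y|x)$ that depends on $x$ only through $x_L$. We write $\mathsf P_{L,q}$ for the law of i.i.d. observations with $X\sim\mathsf P_X$ and $\mathsf P(Y=y|X=x)=q(y|x)$.

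**Definition 1.** *Let a link $p_V$ on $V$ be given for every $V\in Q_m$. The relevant set $S$ is randomly located if it is uniform on $Q_m$ and, given $S$, the observations have the law $\mathsf P_{S,p_S}$.*

The symbols $\mathsf P$ and $\mathsf E$ refer to this joint law. The same averaging over $S$ is used in [1] and [20].

Kozhevin [15] proved that maximizing the estimate of $I(X_L;Y)=H(Y)-H(Y|X_L)$ over $Q_m$ is consistent when $m$ is known, the model is fixed and its densities are regular. We replace the maximum by a weighted sum and ask how much this sum decreases when a feature is removed.

Suppose that $m$ is fixed, the links are uniformly Lipschitz, the moments $\mathsf E|X_j|$ are bounded, and the sample size $N$ tends to infinity. The dimension and the dependence between features may vary with $N$ in any way. Fix $\theta<1$. Each of the following holds with probability tending to one.

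1. The rule selects no irrelevant feature (Theorem 1).
2. It selects everything selected by any given competitor that uses $\theta N$ observations and makes false selections with exponentially small probability under every link. The competitor may know $\mathsf P_X$, $m$ and the links (Theorem 1).
3. If the relevant features have conditional main effects bounded away from zero, the rule makes no more mistakes than any given estimate based on $\theta N$ observations, including the Bayes estimate (Theorem 3).

The first two statements need no identifiability assumption and also hold for nested groups of features. The third covers logistic regression with dependent features (Theorem 4). Section 4 shows that the averaging over $S$ cannot be dropped.

The closest results on sample size are those of Aksoylar, Atia and Saligrama [1] and of Scarlett and Cevher [20], which continue the theory of screening experiments reviewed in [16]. They concern i.i.d. features and an observation model known up to random coefficients. Rates for nonparametric selection are given in [7], for Gaussian linear regression with dependent features in [9], and for a nearest neighbor procedure in [2]. These three works concern the recovery of a whole relevant set. Decoding by maximal empirical mutual information goes back to Goppa [10], and its universality is usually established for independently drawn codewords (see [8]).

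False selections can be controlled under general dependence when $\mathsf P_X$ is known [6], and the most powerful such test uses the true link [14]. Without structural assumptions conditional independence cannot be tested [22], [23]. We know of no earlier rule shown to have oracle power in partial recovery when both the link and the dependence are unknown. Our proofs never compute the oracle's risk, which is why $\mathsf P_X$ can be arbitrary.

Several ideas are borrowed. Weighted sums over models come from coding and Gibbs posteriors [3], [13]. Comparison with all tests of exponentially small level is due to Hoeffding [12], and bounding posterior mass by tests to Schwartz [21]. We also use hierarchical testing [18], holdout randomization [24], and averaging over a random order in the spirit of [19].

## 2. Identification of relevant factors

Let $\zeta_n=\{(X^i,Y^i,U^i)\}_{i=1}^n$ for $n\le N$. The independent marks $U^i$ are uniform on $[0,1]$ and serve to break ties. Given $L$ and a point $x$, rank the observations by $\|X^l_L-x_L\|$, and by $U^l$ in case of equality. The empty set $L$ is allowed.

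Fix $16\le k<N$. Among the $k$ other observations nearest to $X^i$, let $\xi_{L,i}$ have the response $Y^i$. The estimate of [5] is
$$\widehat I_L=\widehat H(Y)+\frac1N\sum_{i=1}^N\log\frac{\xi_{L,i}+1}{k},$$
where $\widehat H(Y)$ is the empirical entropy. Put
$$\widehat p_{L,i}=\frac{\xi_{L,i}+1}{k+1},\qquad K_L=\prod_{i=1}^N\widehat p_{L,i}.$$
Thus $K_L$ equals $\exp(N\widehat I_L)$ up to a factor independent of $L$.

Fix a family $\mathcal G$ of nonempty sets of features, called *groups*, any two of which are nested or disjoint. For $\lambda>0$ define
$$Z=\sum_Ld^{-|L|}K_L,\qquad Z_G=\sum_{L:\,L\cap G=\varnothing}d^{-|L|}K_L,\qquad \widehat{\mathcal G}=\{G\in\mathcal G: Z_G\le e^{-\lambda N}Z\}.\tag{1}$$
Selecting $G$ asserts that $G$ contains a relevant feature. The basic case is that of singletons, and then we write
$$\widehat S=\{j:Z_{\{j\}}\le e^{-\lambda N}Z\}.$$
Note that $\sum_Ld^{-|L|}\le e$. As in [15], the rule requires an enumeration of subsets. If an upper bound on $m$ is known, the sums may be restricted to sets of at most that size without changing the proofs.

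**Definition 2.** *A family $\mathcal T\subset\mathcal G$ errs on $L$ if it contains a group disjoint from $L$. The level of a procedure $\mathcal T=\mathcal T(\zeta_n)$ is*
$$\beta(\mathcal T)=\sum_Ld^{-|L|}\sup_q\mathsf P_{L,q}(\mathcal T\text{ errs on }L),$$
*where $q$ runs over the links on $L$.*

The level is at most $e$ times the largest probability of a false selection.

Put $P_V=\prod_{i\le N}p_V(Y^i|X^i)$ and
$$b=\frac1N\mathsf E\log^+\frac{P_S}{K_S},\qquad \rho=\frac{r\sqrt{\log k}}{k^{1/4}},\qquad \varepsilon=b+\rho+\frac{m\log(em)}N,\qquad h=\lceil Nk^{-1/4}\rceil.$$
The quantity $b$ measures the accuracy of the estimate on the true set only. We have $h<N$ and $N\rho\ge1$. The letter $C$ denotes absolute constants.

**Lemma 1.** *Let $|L|\le m$ and $B\ge1$, and let $q$ be a link on $L$. Suppose that, for all $j,x,x'$,*
$$\mathsf E|X_j|\le B,\qquad \sum_{y\in M}|q(y|x)-q(y|x')|\le B\|x_L-x'_L\|.\tag{2}$$
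*Then*
$$\frac1N\mathsf E_{L,q}\log^+\frac{\prod_iq(Y^i|X^i)}{K_L}\le C\Big(\sqrt{r/k}+Bm(k/N)^{1/(2m+1)}\Big)\log k.$$

*Proof.* Let $\xi(y)$ count the neighbors of $X^1$ with response $y$. Put $\widehat p(y)=(\xi(y)+1)/(k+1)\ge\xi(y)/k$ and $p(y)=q(y|X^1)$. Given the features and marks, $Y^1$ is independent of these counts. For $1\le u\le k+1$ one has $u\log u\le(u-1)(1+\log(k+1))$. Hence the left side is at most
$$\mathsf E_{L,q}\sum_yp(y)\log^+\frac{p(y)}{\widehat p(y)}\le C\log k\cdot\mathsf E_{L,q}\sum_y\Big|p(y)-\frac{\xi(y)}k\Big|.$$
Split $\xi(y)/k$ into its conditional mean and a centered term. The last expectation is then at most $\sqrt{r/k}+\mathsf E\min(2,B\Delta)$, where $\Delta$ is the distance to the $k$-th neighbor.

For $0<a\le1$ divide $[-1/a,1/a]^{|L|}$ into at most $(3/a^2)^m$ cubes of side at most $a$. The point $X_L^1$ lies outside all of them with probability at most $mBa$. By exchangeability it lies in a cube containing at most $k$ sample points with probability at most $k(3/a^2)^m/N$. Otherwise $\Delta\le a\sqrt m$. Take $a=\sqrt3(k/N)^{1/(2m+1)}$. If this number exceeds one, use $\min(2,B\Delta)\le2$ instead. □

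Asymptotic statements are made under the following condition.

**(A)** $N\to\infty$, while $m$, $r$, $B$ and $\alpha,\theta\in(0,1)$ are fixed. All links $p_V$ satisfy (2), and $k\asymp N^\alpha$, $\lambda=1/\log N$, $n\le\theta N$. Apart from this, $d$, $\mathsf P_X$, $\mathcal G$ and the links depend on $N$ arbitrarily.

Under (A) we have $h=o(N)$, and Lemma 1 gives $\varepsilon=O(N^{-\kappa})$ for some $\kappa>0$. In particular $\varepsilon/\lambda\to0$.

## 3. Main results

**Theorem 1.** *Let $S$ be randomly located. For any $d$, $\mathsf P_X$, links and $\lambda>0$,*
$$\mathsf P(\widehat{\mathcal G}\text{ errs on }S)\le C\varepsilon/\lambda.\tag{3}$$
*If $n\le N-h$ and a procedure $\mathcal T=\mathcal T(\zeta_n)$ has level $\beta(\mathcal T)\le e^{-2\lambda N}$, then*
$$\mathsf P(\mathcal T\not\subset\widehat{\mathcal G})\le Cm\varepsilon/\lambda.\tag{4}$$
*Under* (A) *both bounds tend to zero.*

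The level required of the competitor is smaller than the error proved in (3). Under (A) with $n\asymp N$, the requirement holds for every procedure that is valid under a little contamination. Indeed, fix $\eta>0$ and suppose that, for all $L$ and $q$, an adversary replacing $\eta n$ observations can force an error with probability at most $1/2$. Product measures satisfy $\mathsf P(A)\mathsf P(\operatorname{dist}(\zeta_n,A)>\eta n)\le e^{-\eta^2n/2}$ for the Hamming distance [17], so $\beta(\mathcal T)\le2e^{1-\eta^2n/2}$. Theorems 2 and 3 impose no level at all.

We first compare $K_L$ with the density of a model in which $L$ is relevant. Let $\nu$ be the $N$-th power of the product of $\mathsf P_X$, the counting measure on $M$ and the Lebesgue measure on $[0,1]$.

Call the last $h$ observations the *reference sample*. Put $\pi=h/(N-1)$, $k_0=\lceil k\pi\rceil\le\min(k,h)$, $u=\sqrt{k\log k}$ and $s=2u+1$. Let $c_L(y,x)$ count the responses $y$ among the $k_0$ reference observations nearest to $x$ in the coordinates $L$. Define
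$$q_L(y|x)=\frac{c_L(y,x)+s}{k_0+rs},\qquad R_L=r^{-h}\prod_{i\le N-h}q_L(Y^i|X^i).$$
Then $R_L$ is a probability density with respect to $\nu$. Under it, given the reference sample, the other observations have the law $\mathsf P_{L,q_L}$.

We write $\mathsf P_\sigma$ and $\mathsf E_\sigma$ for averaging over all orderings of a fixed sample. The quantities $K_L$, $Z$ and $Z_G$ do not depend on the ordering.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every $L$ and every sample with distinct marks,*
$$\mathsf E_\sigma\log^+(K_L/R_L)\le C_0N\rho.\tag{5}$$
*Consequently,*
$$\int K_L\,d\nu\le e^{C_0N\rho},\qquad\int Z\,d\nu\le e^{1+C_0N\rho}.\tag{6}$$

*Proof.* The reference positions contribute at most $h\log r\le CN\rho$ to (5).

Take $i\le N-h$, condition on the observation in position $i$, and write $\xi=\xi_{L,i}$. The reference sample is a uniform $h$-subset of the other $N-1$ observations. Suppose that it contains $k'$ of the $k$ neighbors of $X^i$, and that $\xi'$ of these have the response $Y^i$.

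We use Hoeffding's inequality [11]. For a sum of $l$ values from an interval of length $w$, drawn independently or without replacement, each one-sided deviation by $u$ from the mean has probability at most $\exp(-2u^2/(lw^2))$. Applied to the positions of the neighbors, it shows that with probability at least $1-2k^{-2}$,
$$k'\le k\pi+u,\qquad\xi'\ge\xi\pi-u.$$
These $k'$ observations are the reference observations nearest to $X^i$. Hence on this event
$$c_L(Y^i,X^i)+s\ge\xi'-(k'-k_0)^++s\ge\xi\pi+1\ge\pi(\xi+1).$$
Since $\pi\ge k^{-1/4}$, we obtain
$$\frac{\widehat p_{L,i}}{q_L(Y^i|X^i)}\le\frac{k_0+rs}{\pi(k+1)}\le1+\frac{1+rs}{k^{3/4}}\le1+C\rho.$$
Outside the event the ratio is at most $k+r$, and $2k^{-2}\log(k+r)\le C\rho$. Summing over $i$ proves (5).

By Jensen's inequality, (5) gives $K_L\le e^{C_0N\rho}\mathsf E_\sigma R_L$. The measure $\nu$ is invariant under permutations, so (6) follows. □

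**Lemma 3.** *Let $\mathcal A=\mathcal A(\zeta_N)\subset Q_m$ and $a\ge0$. If*
$$\int\sum_{V\in\mathcal A}d^{-m}K_V\,d\nu\le e^{a-\lambda N/2},$$
*then $\mathsf P(S\in\mathcal A)\le4(\varepsilon+a/N)/\lambda$.*

*Proof.* Put $t=\lambda N/4$. Markov's inequality gives $\mathsf P(P_S>e^tK_S)\le Nb/t$. Since $\mathsf P(S=V)\le m^md^{-m}$,
$$\mathsf P(S\in\mathcal A,\ P_S\le e^tK_S)\le m^me^t\int\sum_{V\in\mathcal A}d^{-m}K_V\,d\nu\le e^{a+m\log m-t}.$$
It remains to use the elementary inequality
$$\min(1,e^{x-t})\le(x+1)/t,\qquad x\ge0,\ t>0.\tag{7}$$
□

*Proof of Theorem 1.* The minimal groups of $\widehat{\mathcal G}$ are pairwise disjoint. Choose all of them if there are at most $m+1$, and otherwise choose the first $m+1$ in a fixed order.

Let $\mathcal A$ consist of the sets $V\in Q_m$ on which $\widehat{\mathcal G}$ errs. Every such $V$ is disjoint from a chosen group. In the first case this holds because each selected group contains a minimal one, and in the second because $|V|=m$. By (1),
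$$\sum_{V\in\mathcal A}d^{-m}K_V\le(m+1)e^{-\lambda N}Z.$$
Now (6) and Lemma 3 with $a=1+C_0N\rho+\log(m+1)$ prove (3).

We turn to (4). Add to $\mathcal T$ every group that contains one of its groups. This does not change its level. By Definition 2, $\mathsf P(\mathcal T\text{ errs on }S)\le m^me^{-2\lambda N}$, so (7) gives
$$\mathsf P(\mathcal T\text{ errs on }S)\le\varepsilon/\lambda.\tag{8}$$

Put $t=\lambda N/4$, $\eta=2C_0N\rho/t$ and $\gamma_G=\mathsf P_\sigma(G\in\mathcal T)$. Condition on $S$ and on the unordered sample, so that the actual ordering is uniform. For $j\in S$ the groups containing $j$ form a chain. Let $G_j$ be the largest of them with $\gamma_{G_j}<\eta$, if there is one. If $\mathcal T$ contains any group $G\ni j$ with $\gamma_G<\eta$, then it contains $G_j$, and this has conditional probability less than $\eta$. Thus
$$\mathsf P(\exists\,G\in\mathcal T:\ G\cap S\ne\varnothing,\ \gamma_G<\eta)\le m\eta\le Cm\varepsilon/\lambda.\tag{9}$$

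Introduce the function
$$F=\sum_Ld^{-|L|}\,\mathsf E_\sigma\big(R_L\,\mathbb I\{\mathcal T\text{ errs on }L\}\big).$$
The procedure $\mathcal T$ does not use the reference sample. Conditioning on that sample under the density $R_L$ gives
$$\int F\,d\nu\le\beta(\mathcal T)\le e^{-8t}.\tag{10}$$

Let $\gamma_G\ge\eta$ and $L\cap G=\varnothing$. By (5), $\mathsf P_\sigma(R_L<e^{-t}K_L)\le\eta/2$. So for a proportion at least $\eta/2$ of the orderings we have both $G\in\mathcal T$ and $R_L\ge e^{-t}K_L$. For these orderings $\mathcal T$ errs on $L$. Sum over $L$ and use $2/\eta\le t\le e^t$ to obtain
$$Z_G\le(2/\eta)e^tF\le e^{2t}F.$$
If such a group is not selected, then $Z<e^{4t}Z_G\le e^{6t}F$.

Let $\mathcal A=Q_m$ on the event $\{Z\le e^{6t}F\}$ and $\mathcal A=\varnothing$ elsewhere. By (10), Lemma 3 applies with $a=0$. Therefore
$$\mathsf P(\exists\,G\in\mathcal G\setminus\widehat{\mathcal G}:\ \gamma_G\ge\eta)\le4\varepsilon/\lambda.$$
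Together with (8) and (9), this proves (4). □

Uniformity of $S$ was used only through the bound $\mathsf P(S=V)\le m^md^{-m}$. The same proof works when $\mathsf P(S=V)\le Dd^{-m}$, with $N^{-1}\log D$ added to $\varepsilon$. Under (A) it suffices that $\log D=o(N/\log N)$.

We now compare the rule with an oracle that need not control false selections. For a group $G$ and a measurable $\psi:\mathbb R^d\times M\to[-1,1]$, put
$$g_{G,\psi}(x,y)=\psi(x,y)-\mathsf E\big(\psi(X,y)\,\big|\,X_{\overline G}=x_{\overline G}\big),\qquad e_V(G,\psi)=\mathsf E_{V,p_V}\,g_{G,\psi}(X,Y).$$
The *effect* $e_V(G,\psi)$ is the decrease in the mean of $\psi(X,Y)$ when $X_G$ is redrawn from its conditional law given $X_{\overline G}$ and $Y$ is kept.

**Theorem 2.** *Let $S$ be randomly located, assume* (A)*, and fix $\delta>0$. Let a list of at most $J_N$ pairs $(G,\psi)$ be chosen measurably from $\zeta_n$, where $\log J_N=o(N)$. Then, with probability tending to one, $\widehat{\mathcal G}$ does not err on $S$ and contains the group of every listed pair with $e_S(G,\psi)>\delta$.*

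*Proof.* Put $n'=\lfloor(1-\theta)N/2\rfloor$, so that $n+n'\le N-h$ for large $N$. Let $\mathcal T$ contain $G$ if, for some listed pair $(G,\psi)$, the average of $g_{G,\psi}$ over the observations $n+1,\dots,n+n'$ is at least $\delta/2$.

If $L\cap G=\varnothing$, every link $q$ on $L$ is a function of $x_{\overline G}$, and hence
$$\mathsf E_{L,q}\,g_{G,\psi}(X,Y)=\sum_y\mathsf E\,q(y|X)g_{G,\psi}(X,y)=0.$$
Since $|g_{G,\psi}|\le2$, Hoeffding's inequality conditionally on $\zeta_n$ gives
$$\beta(\mathcal T)\le eJ_N\exp(-n'\delta^2/32)\le e^{-2\lambda N}$$
for large $N$. By the same inequality, the probability that $\mathcal T$ omits the group of a listed pair with effect greater than $\delta$ is at most $J_N\exp(-n'\delta^2/32)$. Apply Theorem 1. □

For $j\in A$ let $v_V(j,A)$ be the supremum of $e_V(\{j\},\psi)$ over all $\psi(x,y)=\varphi(x_A,y)$ such that $|\varphi|\le1$ and $\varphi$ is 1-Lipschitz in $x_A$. This quantity is nondecreasing in $A$. We call $v_V(j,\{j\})$ the *conditional main effect* of $j$.

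Larger sets $A$ account for interactions. Under (2), the choice $\psi=p_V/B$ gives
$$v_V(j,V)\ge B^{-1}\sum_y\mathsf E\operatorname{Var}\big(p_V(y|X)\,\big|\,X_{\overline{\{j\}}}\big).$$
The right side is positive unless $Y$ and $X_j$ are conditionally independent given the other features.

**Theorem 3.** *Let $S$ be randomly located, assume* (A)*, and fix $\delta>0$. Let $T=T(\zeta_n)$ be any estimate of $S$, possibly depending on $m$, $\mathsf P_X$ and the links.*

(i) *If $|T|\le J_N$ with $\log J_N=o(N)$, then with probability tending to one*
$$\{j\in T\cap S:\ v_S(j,T\cap S)>\delta\}\subset\widehat S\subset S.$$

(ii) *If $v_V(j,\{j\})>\delta$ for all $j\in V\in Q_m$, then*
$$\mathsf P\big(|\widehat S\triangle S|\le|T\triangle S|\big)\to1.$$

(iii) *If $v_V(j,V)>\delta$ for all $j\in V\in Q_m$, then $\mathsf P(\widehat S\ne S)\le\mathsf P(T\ne S)+o(1)$. The same bound holds for the probability that $S$ is not the unique maximizer of $\widehat I_L$ over $Q_m$.*

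The last assertion concerns the procedure of [15]. Some condition on the effects is needed. For instance, if the features come in pairs $X_j,-X_j$, an oracle may separate a pair only because it knows the direction of the link.

*Proof.* (i) By the Arzelà–Ascoli theorem, for each $l\le m$ there is a finite family $\Phi_l$ of admissible functions $\varphi$ that approximates every admissible function within $\delta/8$ on $[-16mB/\delta,16mB/\delta]^l\times M$. This family does not depend on $N$.

Both $X_A$ and its redrawn version leave this cube with probability at most $\delta/16$. So the approximation changes an effect by at most $2(\delta/8+2\delta/16)=\delta/2$.

List all pairs $(\{j\},\varphi(x_A,y))$ with $j\in A\subset T$, $|A|\le m$ and $\varphi\in\Phi_{|A|}$. Their number is at most $e^{o(N)}$. Theorem 2 with $\delta/2$ proves (i).

(ii) Apply (i) to the estimate equal to $T$ when $|T|\le2m$ and to $\varnothing$ otherwise. With probability tending to one, in the first case $\widehat S\triangle S\subset S\setminus T$, and in the second $|\widehat S\triangle S|\le m<|T\triangle S|$.

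(iii) Apply (i) after replacing $T$ by $\varnothing$ when $|T|\ne m$. This gives $\mathsf P(T=S,\ \widehat S\ne S)\to0$.

Next, let $\mathcal A=\{\widehat S\}$ if $|\widehat S|=m$ and $d^{-m}K_{\widehat S}\le e^{-\lambda N}Z$, and let $\mathcal A=\varnothing$ otherwise. By (6) and Lemma 3, $\mathsf P(S\in\mathcal A)\to0$. Suppose that $\widehat S=S\notin\mathcal A$. Every other $L\in Q_m$ omits some $j\in S$, and so
$$d^{-m}K_L\le Z_{\{j\}}\le e^{-\lambda N}Z<d^{-m}K_S.$$
Thus $S$ is the unique maximizer. □

We verify the assumptions for logistic regression. Let $M=\{0,1\}$ and
$$p_V(1|x)=\Big(1+\exp\Big\{-w_0-\sum_{j\in V}w_jx_j\Big\}\Big)^{-1},\tag{11}$$
where the coefficients may depend on $V$. Let $X'_j$ be a conditionally independent copy of $X_j$ given the other features.

**Theorem 4.** *In the model* (11) *suppose that $|w_0|\le B$ and that, for all $j$,*
$$1/B\le|w_j|\le B,\qquad\mathsf E|X_j|\le B,\qquad\mathsf P(|X_j-X_j'|\ge1/B)\ge1/B.$$
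*Then* (2) *holds with the constant $B\sqrt m$, and $v_V(j,\{j\})>\delta$ for all $j\in V\in Q_m$, where $\delta=\delta(m,B)>0$. Hence, with the parameters chosen as in* (A)*, all parts of Theorem 3 apply.*

The assumptions on $X$ hold, for a suitable $B$, for centered Gaussian vectors with unit variances whose inverse covariance matrices have bounded diagonals.

*Proof.* The Lipschitz bound follows from $\|w\|\le B\sqrt m$, where $w=(w_j)_{j\in V}$. Let $X'$ be $X$ with $X_j$ replaced by $X_j'$, and take $\psi(x,y)=\operatorname{sgn}(w_j)\,y\tanh x_j$. The pair $(X,X')$ is exchangeable and the link is monotone in $x_j$. Therefore
$$e_V(\{j\},\psi)=\tfrac12\,\mathsf E\,|p_V(1|X)-p_V(1|X')|\,|\tanh X_j-\tanh X'_j|.$$
By Markov's inequality, with probability at least $1/(2B)$ we have $|X_j-X'_j|\ge1/B$ while $|X_j'|$ and all $|X_l|$, $l\in V$, are at most $2(m+1)B^2$. On this event both factors are bounded below by positive constants depending only on $m$ and $B$. □

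## 4. Examples

**The selected set for independent features.** Assume (A). Let the features be i.i.d. with a fixed law, let $p_V(y|x)=p(y|x_V)$ for a fixed $p$, and let $N^{-1}\log d\to c\in(0,\infty)$. Suppose that
$$\Psi(A)=I(X_A;Y)-c|A|,\qquad A\subset S,$$
has a unique maximizer $A^*$. We show that $\mathsf P(\widehat S=A^*)\to1$.

Condition on $S$. Let $Z^A$ be the part of the sum $Z$ over the sets with $L\cap S=A$, and let $\Pi_A$ be the conditional probability of the observed responses given $X_A^1,\dots,X_A^N$. For these sets $L$, independence implies that $Y$ has the same conditional law given $X_L$ as given $X_A$. This link satisfies (2).

By (6), $\mathsf E(K_L/\Pi_A)\le e^{C_0N\rho}$, so Markov's inequality gives $Z^A\le d^{-|A|}\Pi_Ae^{o(N)}$ in probability. Lemma 1, applied to the term $L=A$, gives the matching lower bound. Hence
$$N^{-1}\log Z^A\to\Psi(A)-H(Y)\quad\text{in probability},$$
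and $Z^{A^*}$ exceeds every other $Z^A$ by an exponential factor. The features of $A^*$ are therefore selected, and those of $S\setminus A^*$ are not. Theorem 1 excludes all other features.

The equality $A^*=S$ is the exact recovery condition of [1], [20]. If instead $S=\{1,2\}$ and $I(X_2;Y|X_1)<c<I(X_1;Y)$, that condition fails and the rule reports precisely the first feature.

**Averaging over $S$ is necessary.** No rule that is given neither $\mathsf P_X$ nor $m$ can have the power of Theorem 3 and avoid false selections for every individual $S$.

Take $d=\lceil e^{0.4N}\rceil$ and let $\tau$ be an independent random sign with $\mathsf P(\tau=1)=0.95$. In the first model the features are independent symmetric signs, $S=\{j\}$ and $Y=\tau X_j$. Here $I(X_j;Y)>0.49$, so by Shannon's random coding theorem an oracle finds $j$ from $\lfloor0.9N\rfloor$ observations with probability tending to one. A rule with the power of Theorem 3 must therefore select $j$ with probability tending to one, for some sequence $j=j(N)$.

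In the second model choose distinct $a,a'\ne j$. Keep the features other than $X_j$ independent, and put $Y=X_aX_{a'}$ and $X_j=\tau Y$. Now $j$ is irrelevant. In both models the links extend to Lipschitz functions.

The density of the second sample law with respect to the first is
$$2^N\,\mathbb I\{Y^i=X_a^iX_{a'}^i\text{ for all }i\le N\}.$$
Under the first model these densities are pairwise independent for different pairs $\{a,a'\}$. Their average has mean one and variance at most $2^N/\binom{d-1}2\to0$. So the mixture of the second models approaches the first model in total variation. For some sequence of pairs the rule thus selects the irrelevant feature $j$ with probability tending to one.
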